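# Fekete points, sparse communication, and global balancing on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on a sphere of dimension at least two that ascend a weighted sum of logarithms of the distances to their neighbors. For all large $n$, every Fekete configuration of $n$ points is, up to orthogonal maps, the only local maximizer for some communication graph of bounded degree. The weights depend on the configuration and have polynomially bounded ratios. With chordal distances, the formation attracts almost every initial condition. With geodesic distances, any neighborhood of it is reached almost surely from any collision-free initial condition, under a sufficiently small random dither. On the two-sphere we also dispense with weights. Planar graphs of maximum degree three lead, in the same dithered sense, to formations that are uniform down to the scale $n^{-1/2}$, although boundedly many agents may coincide. Degree two does not suffice.

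## I. Introduction

A basic task in formation control is to spread agents evenly over a shape while each of them observes only a few others. Montenbruck, Zelazo, and Allgöwer [1] proposed a simple rule for it: ascend the weighted sum of the logarithms of the geodesic distances between neighbors. For the complete graph, the maximizers are the Fekete points. The stability theorem in [1] is local. Its examples on the circle succeed with the cycle graph, but on the sphere the cycle fails and the complete graph is used instead.

Two questions therefore decide whether the rule is useful for large groups on a sphere. Can the number of neighbors stay bounded as the group grows? Can the formation be reached from far away? We answer both together, in two ways.

First, the exact Fekete points on $\mathbb S^m$, $m\ge2$, can be made the only local maximizer, up to orthogonal maps, by a graph whose degree is bounded independently of the large number $n$ of agents (Theorem 1 and Corollary 1). The same holds for every formation with a fixed fraction of its agents in each cap of a certain fixed radius. There are no auxiliary agents or internal states, but the graph and its weights are computed from the target.

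Second, on $\mathbb S^2$, three neighbors and unit weights suffice for a distribution that is uniform down to the optimal scale $n^{-1/2}$, and two neighbors do not (Theorem 3). Here agents that are not neighbors may coincide, in groups of bounded size.

For geodesic distances, the global convergence in both results uses a small random dither. For chordal distances, the first result gives almost global convergence without dither.

Section II formalizes the problem and reviews earlier work. Section III states the first result, which is proved in sections III to V. Section VI finds a hidden concavity for series-parallel graphs, and section VII uses it to prove the second result. Section VIII lists extensions and section IX concludes.

## II. Traps and the Global Balancing Problem

Let $\mathbb S^m\subset\mathbb R^{m+1}$, $m\ge2$, be the unit sphere, with geodesic distance $d$ and normalized surface measure $\sigma$. For a graph on $\{1,\dots,n\}$ with edge set $E\neq\emptyset$ and positive weights, put
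$$\phi(x)=\sum_{ij\in E}W_{ij}\,f\big(d(x_i,x_j)\big).\tag{1}$$
We treat the *geodesic law* $f(\theta)=\ln\theta$ of [1] and the *chordal law* $f(\theta)=\ln(2\sin(\theta/2))$ of the classical Fekete problem. In both cases $f$ is increasing, $f''<0$, and $\theta f'(\theta)\le1$. Moreover, $\theta f'(\theta)\ge1/2$ for $\theta\le\pi/2$, and $\theta f'(\theta)\to1$ as $\theta\to0$.

The function $\phi$ is defined on the set $\Omega$ of configurations in which no two neighbors coincide, and its superlevel sets are compact. Let $X^*$ be its set of maximizers. A *Fekete configuration* is a maximizer for the unweighted complete graph. For agents on the sphere, the control of [1] reads
$$\dot x=\operatorname{grad}\phi(x).\tag{2}$$

Under the geodesic law, $\phi$ is not differentiable where neighbors are antipodal, but it is locally semiconcave. Hence (2) has a canonical continuous forward semiflow $\Phi_t$, and $\phi(\Phi_t(x))>\phi(x)$ for $t>0$ unless $x$ is an equilibrium [2]. Also, $\phi$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. Its superlevel sets thus have finitely many connected components, and it takes only finitely many values at equilibria [3]. We call these its critical values.

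We say that $\phi$ is *trap-free* if every connected component of every nonempty set $\{\phi\ge c\}$ meets $X^*$. This holds, in particular, if every local maximizer is global. Full communication does not ensure it.

**Example 1.** Consider the geodesic law for the unweighted graph $K_4$. The function $t\mapsto\ln\arccos t$ is decreasing and strictly concave near $-1/3$, and $\sum_{i<j}\langle x_i,x_j\rangle\ge-2$. By Jensen's inequality, the regular tetrahedra are strict local maximizers up to orthogonal maps. Their product of distances is $\arccos(-1/3)^6<49$, whereas a square on a great circle gives $\pi^6/16>60$. So $\phi$ is not trap-free.

By the *dithered flow* of size $\gamma$ we mean (2) with the following modification: at each positive integer time, every agent jumps independently to a uniformly random point within distance $\gamma$. This requires no communication.

**Proposition 1.** Let $\phi$ be trap-free.

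(a) The set $X^*$ is asymptotically stable and contains every compact asymptotically stable set of equilibria.

(b) Let $x^0\in\Omega$ and let $U$ be a neighborhood of $X^*$. For all sufficiently small $\gamma>0$, the dithered flow from $x^0$ almost surely remains in $U$ after a finite time.

*Proof.* (a) The maximum is an isolated critical value, so the first claim follows from LaSalle's principle. A compact asymptotically stable set of equilibria splits into finitely many compact pieces $Z_c$ on which $\phi=c$. A solution starting near $Z_c$ tends to $Z_c$. If it starts in $\{\phi\ge c\}$, it must be constant and thus lies in $Z_c$. Hence $Z_c$ is open and closed in $\{\phi\ge c\}$, which forces $c=\max\phi$.

(b) Choose noncritical values $c_0<c_1<\max\phi$ with $c_0<\phi(x^0)$ and $\{\phi\ge c_1\}\subset U$. The map $\Phi_1$ sends $\{\phi\ge c_i\}$ to a compact subset of $\{\phi>c_i\}$. For small $\gamma$, both superlevel sets are therefore invariant under the dithered flow.

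The probability $u_k(x)$ of visiting $\{\phi>c_1\}$ at one of the times $0,\dots,k$ is lower semicontinuous in the initial condition $x$. Let $Z$ be the compact set of points of $\{\phi\ge c_0\}$ at which all $u_k$ vanish. If $x\in Z$, then $Z$ contains the support of the next step, which is a neighborhood of $\Phi_1(x)$.

Suppose $Z\ne\emptyset$ and let $c=\max_Z\phi$. The points of $Z\cap\{\phi=c\}$ must be equilibria, so they are interior to $Z$. This set is thus open and closed in $\{\phi\ge c\}$ and meets $X^*$, which is absurd. Hence $Z=\emptyset$. By compactness, $u_k\ge1/k$ on $\{\phi\ge c_0\}$ for some $k$, and the Markov property completes the proof. ∎

Balancing by gradient flows on homogeneous manifolds was studied by Sarlette and Sepulchre [4]. For the opposite task of consensus on $\mathbb S^m$, $m\ge 2$, almost global convergence holds on every connected undirected graph [5]. Repulsion behaves differently: numerical work indicates exponentially many local optima in the related Thomson problem [6].

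In distance-based formation control, rigidity gives local stability [7], [8]. The closest global result known to us is that of Chen, Belabbas, and Başar [9]. They obtain almost global convergence to prescribed edge lengths for triangulated formations in the plane, which determines the shape up to reflections of its parts. A recent almost global planar controller for arbitrary connected graphs uses internal states [10]. We know of no earlier global result for Fekete points, or for uniform distribution on a sphere, under (2) with bounded degree.

We borrow three ideas. Treating weights as an equilibrium stress comes from rigidity theory [11]. Placing agents successively with decreasing gains is the familiar leader-follower principle. The convex description of angles on series-parallel graphs is known from matrix completion [12].

## III. Global Stabilization of Fekete Points

**Theorem 1.** For every $m\ge2$ there is $\rho>0$ such that, for every $\alpha>0$, there are constants $\Delta$ and $C$ with the following property, for either law. Let $p=(p_1,\dots,p_n)$ have at least $\alpha n$ points in every cap of radius $\rho$ in $\mathbb S^m$. Then there is a connected graph on $\{1,\dots,n\}$, with degrees at most $\Delta$ and weights in $[n^{-C},1]$, such that the local maximizers of $\phi$ are exactly
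$$(Rp_1,\dots,Rp_n),\qquad R\in\mathrm O(m+1).$$
In particular, Proposition 1 applies. Under the chordal law, the solution of (2) converges to one of these configurations for almost every initial condition.

**Corollary 1.** For either law and all sufficiently large $n$, the conclusion of Theorem 1 holds for every Fekete configuration, with $\Delta$ and $C$ depending only on $m$.

*Proof.* The measure $\sigma$ is the unique minimizer of the continuous logarithmic energy, for geodesic distances [13], [14, Theorem 1.3] and for chordal distances [15]. Hence the empirical measures of Fekete configurations converge to $\sigma$ [15, chapter 4]. Take $\alpha$ to be half the measure of a cap of radius $\rho$. ∎

To prove the theorem, we arrange the agents in a hierarchy of logarithmic depth. The difficulty is that a small weight does not make a small perturbation. A short edge exerts an unbounded force, and an antipodal edge resists motion to first order, so either could hold the stronger agents at a saddle. Lemma 1 excludes this, uniformly in $n$.

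A *motion* is a curve $x_i(t)=e^{tA_i}x_i$ with skew-symmetric matrices $A_i$. It is *admissible* if $A_i=A_j$ whenever the neighbors $i,j$ are antipodal. In that case $\phi(x(t))$ is smooth near $t=0$. We call $x\in\Omega$ *semistable* if, at $t=0$,

- the right derivative of $\phi$ is nonpositive along every motion, and
- the second derivative of $\phi$ is nonpositive along every admissible motion.

Local maximizers are semistable. At a semistable configuration, the forces on each agent cancel. Here a neighbor at distance $\theta<\pi$ repels with strength $W_{ij}f'(\theta)$, and an antipodal neighbor contributes some tangent vector of length at most $W_{ij}f'(\pi)$.

We also consider a single agent repelled by distinct fixed *anchors* $a_i$, through
$$F(y)=\sum_i w_i\,f\big(d(y,a_i)\big),\qquad w_i>0.\tag{3}$$
A point $y$ other than the anchors is *stationary* if all one-sided derivatives of $F$ at $y$ are nonpositive. It is *semistable* if, in addition, it is antipodal to an anchor or the Hessian there is negative semidefinite.

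Fix $\Delta$ and $\Gamma$. A weighted graph with degrees at most $\Delta$ is *$\varepsilon$-graded* if its vertices have levels $\ell(v)\in\{0,1,\dots\}$ such that:

- The vertices of level $0$ form a clique $B$, the *base*, with weights in $[1/\Gamma,\Gamma]$.
- Every other vertex $v$ is joined to a clique $P(v)$ of at least two *parents* of lower level, with weights $\varepsilon^{\ell(v)}w_{vu}$, where $w_{vu}\in[1/\Gamma,\Gamma]$.
- There are no other edges.

For $v\notin B$, let $T(v)$ consist of $v$ and its descendants. Then
$$P(z)\subset T(v)\cup P(v)\qquad\text{for all }z\in T(v).\tag{4}$$
Indeed, if $z\ne v$, then $z$ has a parent $u\in T(v)$. Every other parent of $z$ is adjacent to $u$, hence a child or a parent of $u$, and (4) follows by induction.

**Lemma 1.** There is $\Lambda=\Lambda(\Delta,\Gamma)$ such that semistable configurations $x$ of $\varepsilon$-graded graphs have the following properties.

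(a) Let $\varepsilon$ be small in terms of $\Delta,\Gamma$. Let $s$ be the least distance between two parents of $v$, and put $j(z)=\ell(z)-\ell(v)$. Then
$$d(x_z,x_u)\ge s\Lambda^{-j(z)-1}\qquad(z\in T(v),\ u\in P(z)).$$
The same holds for all $z\notin B$ if $j(z)=\ell(z)$ and $s$ is the least distance within $B$.

(b) Consider any sequence of such graphs and configurations with $\varepsilon\to0$. If the positions and weights in $B$ converge, then the limit positions are distinct and semistable for the limit weights on $B$ alone.

(c) In such a sequence, select in each graph a vertex $v\notin B$. Suppose that its parents converge to distinct points, that the $w_{vu}$ converge, and that $x_v\to y$. Then $y$ is semistable for the limiting function (3).

*Proof.* (a) Let $r_z$ be the distance from $z$ to its nearest parent, and $s_z$ the least distance between two of its parents. If $r_z\le s_z/2$, all other parents are at distance at least $s_z/2$. Together with the children, they must balance the nearest parent. So in every case
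$$\frac1{r_z}\le\frac{C}{s_z}+C\max_{c\text{ child of }z}\frac{\varepsilon^{\ell(c)-\ell(z)}}{r_c},$$
with $C=C(\Delta,\Gamma)\ge2$. Any two parents of $z$ are adjacent. By (4), either both lie in $P(v)$, or one lies in $T(v)$ and the other is its parent. Put $\Lambda=4C$ and $Y=\max_{z\in T(v)}\Lambda^{-j(z)}/r_z$. For $\varepsilon\Lambda\le1$ we obtain
$$Y\le C/s+Y/4+C\varepsilon\Lambda Y.$$
Hence $Y\le2C/s$ for small $\varepsilon$. The argument for $B$ is identical.

(b), (c) We first exclude collisions. Suppose the least distance $s$ within $B$ tends to zero. By (a), children exert forces $o(1/s)$ on the base. Magnify by $1/s$ about a closest pair and, along a subsequence, keep the base agents that stay at bounded distance. They converge to at least two distinct points of $\mathbb R^m$ whose mutual repulsions cancel. This is impossible at an extreme point of their convex hull. In case (c), part (a) keeps $v$ away from its parents.

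Let $S=B$ in case (b). In case (c), let $S=P(v)\cup\{v\}$, divide $\phi$ by $\varepsilon^{\ell(v)}$, and use only motions that vanish on $P(v)$. A *lower edge of index $j$* joins a vertex $z$ with $j(z)=j\ge1$ to one of its parents, where $z\in T(v)$ in case (c). With new constants, there are at most $C^j$ such edges. Their weights are at most $\Gamma\varepsilon^j$ and their lengths are at least $c\Lambda^{-j}$.

Fix matrices $A_i$, $i\in S$, and extend them by zero. The lower edges contribute $o(1)$ to the right derivative of $\phi$. Right derivatives of uniformly semiconcave functions are lower semicontinuous under uniform convergence. The first-order condition thus passes to the limit.

Now let the $A_i$ be admissible at the limit. Call a lower edge of index $j$ *tight* if its length exceeds $\pi-\varepsilon^{j/2}$. The sum of $\pi-d$ over all tight edges is at most $\sum_{j\ge1}C^j\varepsilon^{j/2}=o(1)$. If a path of tight edges joins two vertices of $S$ for infinitely many terms of the sequence, their limits are therefore equal or antipodal. They are not equal, and $S$ is a clique, so the two vertices carry the same matrix.

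We can thus extend the $A_i$ so that they are constant on each component of the graph of tight edges, and zero on components that miss $S$. The extended motion is eventually admissible, and it preserves the lengths of all tight edges. An edge of length $\theta$ and unit weight has second derivative $O(\theta^{-2}+(\pi-\theta)^{-1})$. The other lower edges therefore contribute
$$O\Big(\sum_{j\ge1}C^j\varepsilon^j\big(\Lambda^{2j}+\varepsilon^{-j/2}\big)\Big)=o(1).$$
Within $S$, edges with antipodal limits keep their lengths, and all other terms converge smoothly. By (4), no further edges move. So the second-order condition also passes to the limit. ∎

The same proof without lower edges shows that *semistability is closed under limits*. This applies to complete graphs whose weights have positive limits, and to functions (3) whose anchors also have distinct limits.

## IV. Building Blocks: Pins and Seeds

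A function (3) is a *pin* of $y_0$ if $y_0$ is its only semistable point, is not antipodal to an anchor, and has negative definite Hessian.

**Example 2.** Let $a\ne\pm b$, and let $y_0$ lie on the open short arc from $-a$ to $-b$. Choose weights for the anchors $a,b$ so that their forces cancel at $y_0$.

Off the great circle through $a$ and $b$, the two forces are linearly independent. On each of its two arcs between $a$ and $b$, the function $F$ is strictly concave. The stationary points are thus $y_0$ and one point $y_1$ on the short arc from $a$ to $b$. At either point, the Hessian normal to the circle is a positive multiple of
$$\cot\theta_a+\cot\theta_b=\frac{\sin(\theta_a+\theta_b)}{\sin\theta_a\sin\theta_b},$$
where $\theta_a,\theta_b$ are the distances to the anchors. This is negative at $y_0$ and positive at $y_1$. Hence $F$ is a pin of $y_0$. Both points vary strictly monotonically with the ratio of the weights.

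**Lemma 2.** Let $F$ be a pin of $y_0$.

(a) Let $\pm c_1,\dots,\pm c_r$ be distinct points, none of which is an anchor or a stationary point of $F$. Add the anchors $c_i$ with a common weight $w$, and change the old weights by $o(1)$ as $w\to0$. For small $w>0$, the result is a pin of a point that tends to $y_0$.

(b) If the anchors span $\mathbb R^{m+1}$, then all nearby anchors pin all points near $y_0$, with weights depending smoothly on these data.

*Proof.* (a) Consider a limit $y$ of semistable points as $w\to0$. It is not $-c_i$, because there the new forces tend to zero while $\operatorname{grad}F\ne0$. If $y=c_i$, the distance $\theta$ to $c_i$ satisfies $wf'(\theta)\to\|\operatorname{grad}F(c_i)\|>0$. The new term then has the Hessian eigenvalue $wf'(\theta)\cot\theta\to\infty$, while the other Hessians stay bounded, a contradiction.

Elsewhere the new terms tend to zero in $C^2$. So $y$ is semistable for $F$, that is, $y=y_0$. Near $y_0$, the implicit function theorem gives a unique critical point, and it is a nondegenerate maximizer.

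(b) The forces of the anchors span the tangent space at $y_0$. We can therefore choose weights, smoothly in the data, that make the new target critical. Closedness of semistability and nondegeneracy show that it is the only semistable point. ∎

Use Lemma 2(a) to complete the anchors of Example 2 to a basis of $\mathbb R^{m+1}$. Rotating this pin and applying Lemma 2(b), we obtain $\delta>0$ and a compact family of pins with the following property:

$(\ast)$ *If every point of $\mathbb S^m$ is within $\delta$ of a set $Q$, then every point of $\mathbb S^m$ has a pin in this family whose anchors are $m+1$ linearly independent points of $Q$.*

We call such a set $Q$ *$\delta$-dense*.

The hierarchy needs a base that arranges itself. A configuration $q$, with no two points equal or antipodal, is a *seed* if some positive weights on the complete graph have two properties. The semistable configurations form exactly the orbit $\mathrm O(m+1)q$, and the Hessian is negative definite normal to this orbit.

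**Example 3.** Three equally spaced points on a great circle form a seed with unit weights. Indeed, the forces on three agents can cancel only if they lie on a great circle. There $\phi$ is a strictly concave symmetric function of the three gaps, so the gaps are equal. The Hessian within the circle vanishes only on rotations. Displacements $\xi_i$ normal to its plane change $\phi$, to second order, by a negative multiple of $\|\xi_1+\xi_2+\xi_3\|^2$, which also vanishes only on rotations. There are no mixed terms, by reflection symmetry.

**Lemma 3.** Let $q$ be a seed with linear span $V$, and let $F$ have all points of $q$ as anchors. Suppose that the semistable points of $F$ form one orbit $\mathrm O(V^\perp)y_0$ that avoids the points $-q_i$, and that the Hessian is negative definite normal to this orbit. Then there are seeds arbitrarily close to $(q,y_0)$ that lie in $V+\mathbb Ry_0$.

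*Proof.* Let $\phi$ be the potential of the seed, and consider $\phi(x)+\varepsilon F(y;x)$, where the anchors now move with $x$. By Lemma 1, its semistable configurations approach the orbit of $(q,y_0)$ as $\varepsilon\to0$.

Take normal coordinates $\xi$ transverse to $\mathrm O(m+1)q$ and $\zeta$ transverse to $\mathrm O(V^\perp)y_0$. Together they parametrize a slice through $(q,y_0)$. On it, critical points solve
$$\partial_\xi\phi+\varepsilon\,\partial_\xi F=0,\qquad\partial_\zeta F=0.$$
At $\varepsilon=0$ the Jacobian is block triangular and invertible. For small $\varepsilon>0$ there is thus a unique solution in a fixed neighborhood, and its Hessian on the slice is negative definite by the Schur complement. By uniqueness, the solution is fixed by every orthogonal map fixing $(q,y_0)$. It therefore lies in $V+\mathbb Ry_0$. ∎

**Lemma 4.** There are disjoint closed caps $D_1,\dots,D_N$ of a common radius $\rho>0$ such that, for every $q\in D_1\times\dots\times D_N$:

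(a) $q$ is a $\delta$-dense seed that spans $\mathbb R^{m+1}$;

(b) each $q_j$ has a pin whose anchors are all the other points of $q$, and these span $\mathbb R^{m+1}$.

All weights can be chosen to depend continuously on $q$.

*Proof.* We enlarge the seed of Example 3 within its span, then raise its dimension, and finally perturb it.

*Enlarging within the span.* Let $a,b$ belong to a seed $q$ with span $V$. For all but finitely many $y_0$ in Example 2, neither $y_0$ nor $y_1$ is among the points $\pm q_i$. Lemma 2(a) then adds the rest of $q$ as anchors. The pinned point lies in $V$ by symmetry, and Lemma 3 applies.

We can thus add a point arbitrarily close to any point of the closed short arc from $-a$ to $-b$, while staying in $V$ and moving the old points arbitrarily little. In particular, we can approximate antipodes. Every unit vector of $V$ is a positive combination of independent vectors $\pm q_i$, so it can be approximated after finitely many such steps.

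*Raising the dimension.* Suppose $V\ne\mathbb R^{m+1}$. By the first step, there are seeds $q'$ in $V$ arbitrarily close to $(q,-q)$. The anchors $(q,-q)$ with unit weights give
$$F_0(y)=\sum_i g(\langle y,q_i\rangle),\qquad g(t)=f(\arccos t)+f(\pi-\arccos t).$$
Here $tg'(t)<0$ for $0<|t|<1$, and $g''(0)<0$. Write $y=v\cos s+v'\sin s$ with unit vectors $v\in V$ and $v'\in V^\perp$. Then $\partial_sF_0>0$ for $0<s<\pi/2$, and $\partial_s^2F_0>0$ for $s=0$. So all semistable points of $F_0$ lie in $V^\perp$.

For the anchors $q'$ with unit weights, all semistable points consequently lie near $V^\perp$. The function depends only on the projection of $y$ onto $V$. In that variable it has a unique critical point near $0$, which is a nondegenerate maximizer. The fiber over this point is one orbit of $\mathrm O(V^\perp)$, so Lemma 3 gives a seed with a larger span. Repeating both steps yields a spanning, $\delta/3$-dense seed $q$.

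*Perturbing.* Since $q$ spans, a velocity that preserves all inner products to first order is an infinitesimal rotation. Equivalently,
$$\text{the gradients of the distances }d(q_i,q_j)\text{ span the normal space of the orbit.}\tag{5}$$
Every nearby configuration is therefore critical for nearby weights, which can be chosen smoothly. By closedness of semistability and nondegeneracy, it is again a seed.

By $(\ast)$, each $q_j$ has a pin $F_j$ with $m+1$ anchors in $q$. By Lemma 2(b), it varies continuously with $q_j$ and these anchors. The Hessian of $F_j$ is nonzero at every stationary point, so the stationary points are nowhere dense.

Let $q_i$ be neither $q_j$ nor an anchor of $F_j$. We move $q_i$ slightly so that $\pm q_i$ are not stationary for $F_j$. This condition is open, so we can arrange it for all such pairs $(i,j)$ in turn. Now add the missing anchors to $F_j$ with a small weight $w$, and correct its old weights by $O(w)$ so that $q_j$ stays critical. Lemma 2(a) gives (b) at $q$. By Lemma 2(b) and (5), all properties persist on a small closed neighborhood of $q$. ∎

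## V. Assembling the Communication Graph

*Proof of Theorem 1.* We construct a graded graph, choose weights that make $p$ an equilibrium, and then show by a small-gain argument that no other orbit is semistable. Take $\rho$ from Lemma 4, for the smaller of the values given by the two laws. All constants below depend only on $m$ and $\alpha$.

*The graph.* Choose base agents $b_1,\dots,b_N$ with targets in $D_1,\dots,D_N$. Take a complete binary tree with root $b_N$, as large as possible with at most $\lceil\alpha n\rceil$ vertices. It has at least $\alpha n/2$ vertices. Fill its positions at depth $\ell\ge1$ with distinct new agents whose targets lie in $D_j$, where $j\equiv\ell\pmod N$. Each cap contains enough targets.

Regard $b_{N-1},\dots,b_1$ as successive ancestors of the root. A tree vertex at depth $\ell\ge1$ receives level $\ell$, and its parents are its $N-1$ nearest ancestors. Every tree vertex and its $N-1$ nearest ancestors then form a clique with one target in each cap. We call this clique its *window*.

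Distribute the remaining agents among the tree vertices, at most $\lceil2/\alpha\rceil$ to each. An agent $v$ assigned to $u$ receives level $\ell(u)+1$. Its parents are $m+1$ members of the window of $u$ whose targets pin $p_v$, as provided by $(\ast)$. The graph is connected, its degrees are bounded by a constant $\Delta$, and its levels are at most $\log_2(n+1)$.

*The weights.* Lemma 4 and $(\ast)$ provide nominal weights for the base and nominal weights $w_{vu}$, all from compact families. We correct them in order of decreasing level. At $p$, the children of $v$ exert a force $O(\varepsilon^{\ell(v)+1})$ on it. The forces of its parents span the tangent space, uniformly over our families. A change of size $O(\varepsilon)$ in the $w_{vu}$ thus restores the balance at $v$.

After these corrections, the part of $\phi$ formed by edges outside the base has zero gradient in all variables outside $B$. By rotation invariance, its gradient in the base variables is normal to the orbit. By (5), a change of size $O(\varepsilon)$ in the base weights cancels it. For small $\varepsilon$, the graph is $\varepsilon$-graded with a fixed $\Gamma$, and $p$ is an equilibrium.

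*Uniqueness.* Let $x$ be semistable. Fix $\eta_0>0$ small enough for the local estimates below, uniformly over our compact families. By Lemma 1(b), for small $\varepsilon$ we can apply an orthogonal map so that $x_B$ lies within $\eta_0$ of $p_B$, on the normal slice through $p_B$. Put $e_v=d(x_v,p_v)$.

There is $\eta\in(0,\eta_0]$ such that, for small $\varepsilon$ and every $v\notin B$,
$$\max_{u\in P(v)}e_u\le\eta\quad\Longrightarrow\quad e_v\le\eta_0.\tag{6}$$
Otherwise a sequence of counterexamples would, by Lemma 1(c), produce a second semistable point of a pin in one of our families.

Suppose the premise of (6) holds. Subtract the force balances at $x_v$ and at $p_v$, and divide by $\varepsilon^{\ell(v)}$. A child $c$ with $j=\ell(c)-\ell(v)$ contributes at most
$$C(\varepsilon\Lambda)^j(e_v+e_c).$$
If $e_v+e_c\le\eta_0$, this follows from smoothness, because target edge lengths stay away from $0$ and $\pi$. Otherwise it follows from Lemma 1(a), which bounds the force itself by $C(\varepsilon\Lambda)^j$. The Hessians of our pins are uniformly invertible, so
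$$e_v\le C\max_{u\in P(v)}e_u+C\max_{c\text{ child of }v}(\varepsilon\Lambda)^{\ell(c)-\ell(v)}(e_v+e_c).\tag{7}$$
If the premise of (6) fails, then (7) holds trivially once $C\ge\pi/\eta$. Thus (7) holds for every $v\notin B$. In the same way, nondegeneracy on the slice gives, for $e_B=\max_{v\in B}e_v$,
$$e_B\le C\max_{c\text{ child of a base vertex}}(\varepsilon\Lambda)^{\ell(c)}(e_B+e_c).\tag{8}$$

Put $L=4C$ and $e=\max_vL^{-\ell(v)}e_v$. If $\varepsilon\Lambda L\le1$, then (7) and (8) imply
$$e\le\big(\tfrac14+2C\varepsilon\Lambda L\big)e.$$
For a sufficiently small $\varepsilon$, independent of $n$, this forces $e=0$. Every semistable configuration therefore lies in the orbit of $p$. Since a maximizer exists, this orbit is exactly the set of local maximizers. The levels are at most $\log_2(n+1)$, so after a common rescaling the weights lie in $[n^{-C},1]$.

*Almost global convergence.* Under the chordal law, $\phi$ is analytic on $\Omega$. Every solution of (2) stays in a compact set and converges to a critical point, by the Łojasiewicz inequality. A critical point outside the orbit of $p$ is not semistable, so its Hessian has a positive eigenvalue. Its local center-stable manifold thus has positive codimension [16]. The initial conditions converging to such points lie in countably many preimages of such manifolds under the maps $\Phi_k$, $k\in\mathbb N$. These maps are local diffeomorphisms, so those initial conditions form a null set. ∎

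## VI. A Graph Theoretical Condition Excluding Traps

We now work towards graphs without weights. The logarithm is concave in the edge lengths, and for series-parallel graphs the possible edge lengths form a convex set.

**Theorem 2.** If the graph has no $K_4$ minor, then $\phi$ is trap-free on $\mathbb S^m$, $m\ge2$, for either law and all positive weights.

*Proof.* A graph without a $K_4$ minor is a spanning subgraph of a 2-tree $H$. That is, $H$ is built from one edge by repeatedly joining a new vertex to two adjacent parents. Let $\lambda(x)$ be the vector of edge lengths of $H$.

Three numbers in $[0,\pi]$ are the sides of a possibly degenerate spherical triangle exactly if they satisfy the triangle inequalities and have sum at most $2\pi$. Placing the vertices in order, we see that the image of $\lambda$ is the convex polytope given by these conditions on the triangles of $H$, cf. [12].

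Let $Z$ be a component of a superlevel set, and let $x$ maximize $\phi$ on $Z$. Suppose $x\notin X^*$ and take $y\in X^*$. Choose configurations $x^k$ with
$$\lambda(x^k)=(1-1/k)\lambda(x)+\lambda(y)/k,$$
and pass to a convergent subsequence. By concavity, $\phi(x^k)>\phi(x)$. We will change the $x^k$ without changing their edge lengths, and move $x$ continuously without changing its edge lengths, until $x^k\to x$.

One orthogonal map applied to all $x^k$ achieves this on the initial edge. Suppose it is achieved for all vertices preceding $v$, and let $a,b$ be the parents of $v$. Then $x_v$ and $\lim x_v^k$ have the same distances to $x_a$ and $x_b$. As in (4), the set $T(v)$ is joined to the rest of $H$ only through $a$ and $b$.

If $x_a\ne\pm x_b$, some orthogonal map fixing $x_a,x_b$ sends $\lim x_v^k$ to $x_v$. It is a limit of orthogonal maps fixing $x_a^k,x_b^k$. We apply these to the agents $T(v)$ in $x^k$.

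If $x_a=\pm x_b$, we instead rotate the agents $T(v)$ in $x$ continuously about this axis until $x_v=\lim x_v^k$. This is possible because $m\ge2$.

At the end, $x$ still lies in $Z$, has the same value of $\phi$, and is the limit of the $x^k$. As $Z$ is open in its superlevel set, $x^k\in Z$ for large $k$. This contradicts $\phi(x^k)>\phi(x)$. ∎

By Example 1, no larger minor-closed class of graphs has this property under the geodesic law. The conclusion is nevertheless weaker than that of Theorem 1.

**Example 4.** Remove one edge from the unweighted $K_4$ and use the geodesic law. Place the two agents of degree three at the poles, and the other two opposite each other on the equator. While the first two stay antipodal, $\phi$ cannot increase. Unlocking them costs to first order, because the other four edges exert no net forces. This is therefore a local maximizer, and Example 6 below, with $k=2$, shows that it is not global. It is left by first sliding an agent along the equator at no cost, which is what the dither provides.

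## VII. Balancing with Three Neighbors

In this section, $m=2$, the law is geodesic, and all weights equal one. Let $k$ be a positive even integer and $h=\pi/(2k+1)$. We use two pieces whose optimal positions have the form
$$x_i=(-1)^iz_i,\qquad z_i=e\cos(ih)+e'\sin(ih),\tag{9}$$
for an orthonormal pair $(e,e')$, the *frame* of the piece. We write $\nu=e\times e'$.

**Example 5.** A *ring* is a cycle with vertices $0,\dots,2k$. For any positions, the points $(-1)^ix_i$ form a chain of $2k+1$ steps from $x_0$ to $-x_0$, with step lengths $\pi-d(x_i,x_{i+1})$. These lengths sum to at least $\pi$. By monotonicity and strict concavity of the logarithm, the maximizers are exactly the configurations (9).

**Example 6.** A *bow* consists of one edge and two *strands*, which are paths of $k$ edges, all three with the same end vertices. If the ends are at distance $\theta$, the same argument gives
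$$\phi\le\ln\theta+2k\ln(\pi-\theta/k).$$
The right side is largest exactly at $\theta=kh$. In a maximizer, both strands therefore have the form (9) with $|i|\le k/2$ and a common frame. A bow thus fills two opposite arcs, each of length $\pi/2+O(h)$.

**Example 7.** Let $k$ be divisible by four and put $t=k/4$. A *hinge* at the edge $(j,j+1)$ of a ring consists of two new pieces $y',y''$, both rings or both bows, and the three edges
$$x_jy'_0,\qquad x_{j+1}y''_0,\qquad y'_ty''_t.$$
In a bow, the vertices $0$ and $t$ are taken on the first strand.

Suppose the old ring is optimal. The new pieces can be optimal while all three new edges have length $\pi$. By (9), this amounts to placing $(-1)^{j+t+1}y'_t$ at distance $th$ from both $z_j$ and $z_{j+1}$. Such an isosceles triangle exists. Since $th\to\pi/8$, its base angles are $\pi/2+O(h)$. For either choice of its apex, both new pieces have frames
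$$(\pm z_j,\ \pm\nu)+O(h).\tag{10}$$

A hinge creates no $K_4$ minor. Indeed, add the chord $y_0y_t$ to each new piece. These pieces still have no $K_4$ minor, and they are glued along edges to a hexagon, which is glued along an edge to the ring. Gluing along edges preserves the absence of a $K_4$ minor.

**Theorem 3.** There is a constant $C$ with the following property. For every $n\ge2$ there is a connected planar unweighted graph on $n$ vertices, with degrees at most three, for which the geodesic law on $\mathbb S^2$ is trap-free and every maximizer satisfies
$$\big|\,\#\{i:x_i\in D\}-n\,\sigma(D)\,\big|\le C\,(1+r\sqrt n)\tag{11}$$
for every cap $D$, where $r$ is its radius. With degrees at most two, (11) cannot hold for all maximizers and all $n$, whatever $C$.

In particular, the empirical measures tend to $\sigma$. For a suitable constant $C'$, every cap of radius $C'n^{-1/2}$ contains at least one and at most boundedly many agents. Proposition 1 gives global convergence to a neighborhood of these formations.

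*Proof.* We cover the sphere with two bands of bows, equalize the density with pendant paths, and count. We may assume that $n$ is large, using a path otherwise. Choose a multiple $k$ of four with $k=c\sqrt n+O(1)$, where $c>0$ is a small constant.

*The skeleton.* Start with a ring and attach a hinge of two rings at $j=0$. On the first ring and on one of the two new rings, attach a hinge of bows at every edge $(j,j+1)$ with $j$ even, $j\le2k-2$, and both ends still of degree two. We will add pendant paths only at vertices of degree two. The resulting graph is connected, has degrees at most three, and has no $K_4$ minor. It is therefore planar, and trap-free by Theorem 2.

By Example 7, all rings, bows, and remaining edges can be optimal simultaneously. Hence all of them are optimal in every maximizer. Choose coordinates in which the first ring has frame $(e_1,e_2)$. The second ring that carries bows then has frame $(\pm e_1,\pm e_3)+O(h)$.

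Consider the bands
$$|\langle y,e_3\rangle|\le1/\sqrt2\qquad\text{and}\qquad|\langle y,e_2\rangle|\le1/\sqrt2.$$
They cover the sphere. Let $g(y)\in\{1,1/2\}$ be the reciprocal of the number of bands containing $y$. The restrictions of $g\,d\sigma$ to the two bands sum to $\sigma$. The function $g$ is invariant under all coordinate reflections, so the unknown signs will not matter.

*The pendant paths.* Treat each band separately. Let $(e,e',\nu)$ be the signed coordinate frame within $O(h)$ of the frame of its ring, and use the corresponding longitude and latitude. For each hinge of bows $j$ and each odd $i$ with $1\le i\le k/2-3$, let $Z_{ji}$ be the cell with longitude in $[jh,(j+2)h)$ and latitude in $[(i-1)h,(i+1)h)$.

Reflection in $\nu^\perp$ and the antipodal map produce four copies of this cell. By (9) and (10), the agents with indices $\pm i$ and $\pm(i+1)$ on any strand of the hinge lie within $O(h)$ of these copies, one near each. There are four strands, so each copy receives four agents.

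Let $n'\in[n/2,n]$ be chosen below, and put
$$M_{ji}=n'\!\int_{Z_{ji}}g\,d\sigma,\qquad N_{ji}=\Big\lfloor\sum_{i'\le i}M_{ji'}\Big\rfloor-\Big\lfloor\sum_{i'<i}M_{ji'}\Big\rfloor .$$
For $c$ small, $5\le M_{ji}\le C$, and hence $N_{ji}\ge4$. On the second strand of one bow of the hinge, attach a pendant path with $2(N_{ji}-4)$ new vertices at each of the vertices $i$ and $-i$. In a maximizer, such a path alternates between two antipodal points. Each copy of $Z_{ji}$ now has exactly $N_{ji}$ agents assigned to it, all within distance $O(h)$.

*The count.* Fix a cap $D$ of radius $r$, and recall that $1/h$ is comparable to $\sqrt n$. Only $O(1+r/h)$ cells lie within $O(h)$ of the boundary of $D$. Up to this error, the number of assigned agents in $D$ is the sum of $N_{ji}$ over the copies of cells centered in $D$.

For a fixed band, hinge, and choice of copy, the centers lie on an arc of a great circle. It meets $D$ in at most two subarcs. By telescoping, replacing $N_{ji}$ with $M_{ji}$ costs $O(1)$ on each such arc. Only $O(1+r/h)$ arcs meet $D$, because the bands stay away from their poles.

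The part of the bands not covered by cells lies within $O(h)$ of boundedly many circles. The unassigned agents are those on the rings and boundedly many at the middle and ends of each bow. They also lie within $O(h)$ of boundedly many circles, with boundedly many agents per length $h$. Both contribute $O(1+r/h)$. Altogether,
$$\#\{i:x_i\in D\}=n'\sigma(D)+O(1+r\sqrt n),$$
uniformly in $n'$.

In particular, the graph has $n'+O(\sqrt n)$ vertices. Take $n'=n-C_0\sqrt n$, with $C_0$ so large that this number is at most $n$. Attach the $O(\sqrt n)$ missing vertices to the third ring as pendant paths of bounded length. Neither this step nor the replacement of $n'$ by $n$ changes the order of the error. This proves (11).

*Degree two.* Every component is then a path or a cycle. Paths and even cycles are optimal on two antipodal points, and odd cycles are optimal on a great circle, by the argument of Example 5. Some maximizer therefore lies on a single great circle and violates (11) for large $n$. ∎

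## VIII. Further Extensions

*Agents in the ambient space:* As in [1], the agents may start off the sphere. With $u_i=x_i/\|x_i\|$, use
$$\dot x_i=u_i-x_i+\|x_i\|\operatorname{grad}_i\phi(u),$$
which differs from the control of [1] by the factor $\|x_i\|$. Then $\|x_i\|\to1$ exponentially and $u$ obeys (2). Our conclusions carry over whenever all $x_i\ne0$ and $u\in\Omega$ initially, with any dither applied to $u$.

*Number of links:* The graph of section V has at most $(m+1)n+N\lceil\alpha n\rceil+N^2$ edges, and $\alpha$ may be decreased at will. For any $\eta>0$, large Fekete configurations on $\mathbb S^2$ thus need at most $(3+\eta)n$ links, with $\Delta$ and $C$ depending on $\eta$.

*Arbitrary formations:* Any large formation of $n$ points satisfies the hypothesis of Theorem 1 after $n$ evenly distributed helper agents are added.

## IX. Conclusion

On spheres of dimension at least two, a weighted graph of bounded degree can make a large Fekete configuration the only local maximizer of the logarithmic potential, up to orthogonal maps. On the two-sphere, three is the least degree for which the unweighted geodesic law with dither yields an asymptotically uniform distribution. The constants in Theorem 1 come from compactness and are not explicit. We have not determined whether its geodesic version converges almost globally without dither, or whether unweighted graphs of bounded degree can also keep all pairs of agents at distance at least $cn^{-1/2}$.
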